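# Localized high-order consensus can scale in lattices of dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with $n^{\text{th}}$ order integrator dynamics on a $d$-dimensional lattice, controlled by static relative feedback from their nearest neighbors. For $n\ge3$, the standard consensus algorithm is known to lose stability as the lattice grows. We ask whether this remains unavoidable when each derivative has its own edge weights, of either sign. For $d\ge2$ it does not. For every $n$ we construct one cubic tile of symmetric gains such that every connected network of these tiles, of any size and shape, reaches consensus. No controller memory or message passing is used. The side of the tile is of order $n^{1/(d-1)}$. This is optimal up to a factor depending on $d$, since gains of spatial period $P$ can serve arbitrarily large toric lattices only if $n\le 2P^{d-1}$. For $n\ge3$, every symmetric periodic design that scales must have some negative position gains and must be tuned exactly.

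## I. Introduction

In high-order consensus, a group of integrator chains must agree on a trajectory using only differences between the states of neighbors [3]. Tegling, Bamieh and Sandberg [1], [2] showed that the standard algorithm for this task does not scale. With fixed gains and order $n\ge3$, it becomes unstable in every graph family whose algebraic connectivity tends to zero. Lattices and bounded-degree planar graphs are their leading examples. A related result for leader-follower formations is due to Yadlapalli *et al.* [4].

The known remedies change what the agents can sense or exchange. One can replace the lattice by an expander [5], or let information flow one way from a leader [2, Remark 4]. The serial consensus of Hansson and Tegling [6], [7] has closed loop $(sI+L)^n$ in its simplest form and is stable on every connected graph. It uses measurements from $n$ hops away, or $n-1$ rounds of message passing. Without communication, a single linear protocol can serve all graphs only for a restricted class of single-input single-output agents [8].

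This leaves open whether locality itself causes the instability in lattices. The algorithm in [1] feeds back every derivative through the same nonnegatively weighted Laplacian. Suppose that we drop this structure, but keep the feedback static, relative, symmetric and between nearest neighbors, with gains fixed once and for all. *Must a growing lattice still become unstable?*

We show that the answer depends on the dimension. On a ring, no periodic pattern of gains scales beyond order two. In dimension $d\ge2$, every order is possible. One tile of gains can be repeated to form any connected shape, and the resulting network reaches consensus. The smallest such tile has on the order of $n$ agents on each face. For $d=2$ we obtain planar networks of degree at most four, with vanishing algebraic connectivity, that are stable at every size. To our knowledge, this is the first scalable design of order $n\ge3$ on lattices with static, symmetric, nearest-neighbor relative feedback.

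The construction makes each tile a stiff mechanism with one degree of freedom. The displacements inside the tile then carry the quantities that serial consensus would send as messages.

Several ingredients are borrowed. The target dynamics come from [6]. The synthesis of networks with a prescribed response, including the removal of crossings by elements of both signs, goes back at least to Milton and Seppecher [11]. Trusses whose energy involves higher differences appear in [12]. Our lower bound uses a classical root expansion from the theory of hyperbolic equations [13], and is related to the necessary conditions for periodic second-order formations in [9], [10].

Section II describes the model. Section III contains the construction and its converse. We give two examples in Section IV and conclude in Section V.

## II. Problem setup

### A. Network model and definitions

Fix a dimension $d$ and a period $P$. For $M\ge3$, divide the toric lattice $\mathbb Z_{MP}^d$ into cubes of side $P$. These are the *tiles*, indexed by $t\in\mathbb Z_M^d$.

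An *assembly* is the subgraph induced by a set of tiles that is connected in $\mathbb Z_M^d$. The whole torus is an assembly. Since $M$ is arbitrary, so is every finite face-connected union of tiles in $\mathbb Z^d$. For $d=2$, these unions are planar.

We write $N$ for the number of agents in an assembly and $L$ for the unit-weight Laplacian of its *graph of tiles*. Thus $\|L\|\le4d$. The smallest nonzero eigenvalue of $L$ is $\lambda_2$. For a single tile, $L=0$ and we set $\lambda_2=1$.

A *signed network* is a graph with real edge weights. We identify it with its Laplacian and with its *energy*
$$q(x)=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2 .$$
Call a quadratic form *relative* if it is unchanged when the same constant is added to all variables. The relative forms are exactly the energies of signed networks on complete graphs.

**Definition 1 (Extension).** A signed network with additional nodes $x'$ *extends* $q$ if its energy is
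$$q(x)+q'(x'-Ex)$$
for some matrix $E$ and some positive definite form $q'$.

Equivalently, the block of the Laplacian belonging to the new nodes is positive definite, and minimizing over these nodes returns $q$. Extensions can be composed, and they can be applied separately to the terms of a sum.

### B. $n^{\text{th}}$ order consensus

Each agent obeys $x_i^{(n)}=u_i$, with
$$u_i=-\sum_{k=0}^{n-1}\sum_{j\in\mathcal N_i}a_{ij}^k\big(x_i^{(k)}-x_j^{(k)}\big),\qquad a_{ij}^k\in\mathbb R. \tag{1}$$
Let $A_k$ be the Laplacian with weights $a^k_{ij}$. The closed-loop eigenvalues are the zeros of $\det\mathcal M(s)$, where
$$\mathcal M(s)=s^nI+\sum_{k=0}^{n-1}s^kA_k .$$
The algorithm in [1] is the special case $a_{ij}^k=a_kw_{ij}$ with $a_k,w_{ij}\ge0$.

### C. Conditions for consensus and admissibility

The network *reaches consensus* if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$, all $k<n$ and all initial states. We use the notion of admissibility from [1], with networks that grow by whole tiles. Growth by single agents is treated in Section IV-A.

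**Definition 2 (Admissibility).** A pattern of gains is *admissible* if every assembly reaches consensus.

## III. Admissibility of high-order consensus

We first list the assumptions on the controller. We then construct an admissible design and show which of its features are necessary.

### A. Underlying assumptions

**Assumption 1 (Locality).** The set $\mathcal N_i$ consists of the nearest lattice neighbors of $i$ that belong to the assembly.

**Assumption 2 (Fixed gains).** The gains are assigned to the edges of $\mathbb Z^d$, are $P$-periodic in each direction, and do not depend on the assembly. If a neighbor is absent, its term in (1) is omitted.

**Assumption 3 (Symmetry).** For all $i,j,k$, we have $a_{ij}^k=a_{ji}^k$.

Assumptions 1 and 2 imply the locality, finiteness and fixed-parameter assumptions of [1]. Assumption 3 excludes leaders and one-way hierarchies.

### B. Main result

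**Theorem 1.** *Let $d\ge2$ and $n\ge3$. There is an admissible pattern of gains that satisfies Assumptions 1–3 and has period*
$$P\le c_d\,n^{1/(d-1)},$$
*where $c_d$ depends only on $d$. On every assembly, the average position satisfies $\bar x^{(n)}=0$, and the other $n(N-1)$ closed-loop eigenvalues have real part less than $-\lambda_2/2$.*

The proof requires two lemmas. Both use the following elementary extensions.

*Trees.* Attaching a tree with positive weights to a single node is an extension.

*Series.* Replace an edge of weight $w$ by a path. Give all edges but one a weight $h>0$, and let $\varrho$ be the sum of their reciprocal weights. Take $h$ so large that $\varrho w<1$, and give the remaining *special* edge the weight $w'=w/(1-\varrho w)$. Since $w'+1/\varrho>0$, the interior block is positive definite. The effective weight is $w'/(1+\varrho w')=w$, so this is an extension.

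*Crossings.* Suppose that two edges of weight $h>0$ are the diagonals of a quadrilateral. Replace them by four sides of weight $-h$ and a center joined to each corner with weight $4h$. Minimizing over the center produces weight $h$ on all six pairs of corners, and the sides cancel. This is an extension without a crossing.

The first lemma shows that a cube of the lattice can imitate any signed network on a set of its boundary nodes.

**Lemma 2.** *Let $d\ge2$ and $K\ge1$. There is a lattice cube of side $b=b(d,K)$, with $K$ nodes called ports in the interior of each face, with the following properties. Opposite faces have ports in matching positions, and every relative form on the ports has an extension that is a signed network on the cube.*

*Proof.* We first construct a graph $H$ that can be drawn in the solid cube without crossings, with $2dK$ terminals at prescribed matching points of the faces. For $d\ge3$, take the complete graph on the terminals.

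For $d=2$, draw the complete graph with only simple crossings. Subdivide its edges so that each crossing involves two short pieces and each edge has an uncrossed piece. Apply the series extension with an uncrossed special edge, and then remove the crossings as above.

In both cases $H$ does not depend on the form. For all $q$ near a given relative form $q_0$, it carries an extension $q_H$ of $q$ whose weights depend smoothly on $q$.

Next, thicken the drawing and superimpose a sufficiently fine lattice. This gives disjoint connected sets of lattice nodes $V_u$, one for each node $u$ of $H$. The set of each terminal contains its port, and each edge $\{u,u'\}$ of $H$ is represented by a lattice edge between $V_u$ and $V_{u'}$. Absorb the remaining lattice nodes into adjacent sets. The side $b$ depends only on the drawing.

Give each representative edge its weight in $q_H$. Give weight $1/\varepsilon$ to the edges of a spanning tree of each $V_u$, and weight zero to all other edges.

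As coordinates, use the differences $\tau$ along the tree edges and the values $y_u$ at one node of each $V_u$, namely the port if there is one. The energy is
$$q_H(y)+2y^TB\tau+\tau^T(G+\varepsilon^{-1}I)\tau,$$
where $B$ and $G$ depend smoothly on $q$, and $B^T\mathbf 1=0$. For small $\varepsilon>0$ the last form is positive definite, and minimizing over $\tau$ leaves
$$q_H(y)-\varepsilon\,y^TB(I+\varepsilon G)^{-1}B^Ty .$$

This expression is smooth at $\varepsilon=0$, and its block on the non-terminal nodes is positive definite for small $|\varepsilon|$. Minimizing over those nodes gives a relative form $\Phi(q,\varepsilon)$ on the ports. The map $\Phi$ is smooth and satisfies $\Phi(q,0)=q$. By the implicit function theorem, $\Phi(q,\varepsilon)=q_0$ has a solution $q$ near $q_0$ for all small $\varepsilon>0$. ∎

The second lemma builds the tile. Its matrix $S$ describes a mechanism with one degree of freedom per tile, and its matrices $C_j$ read off the powers of $L$.

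**Lemma 3.** *Let $d\ge2$ and $n\ge3$. There are a period $P\le c_dn^{1/(d-1)}$, a constant $\gamma=\gamma(n,d)\ge1$, and $n+1$ symmetric $P$-periodic weightings of the lattice edges with the following property. On every assembly, their Laplacians $S,C_1,\dots,C_n$ are positive semidefinite, and there is a real matrix $W$ such that*

1. *$\ker S=\operatorname{range}W$, and the nonzero eigenvalues of $S$ are at least $1/\gamma$;*
2. *$I\preceq W^TW\preceq\gamma I$;*
3. *$W^TC_jW=L^j$ and $\|C_j\|\le\gamma$ for $j=1,\dots,n$.*

*Proof.* We construct an auxiliary network, place it in the lattice, and then verify the bounds.

*Step 1: The auxiliary network.* We use the same symbol for a node and its value. Let $r=\lfloor n/2\rfloor$, and let $e$ range over the $2d$ lattice directions. Each tile has *main nodes* $\beta_0$ and $\alpha_k,\beta_k$ for $1\le k\le r$. Each main node $v$ has a *copy* $v^e$ for every $e$. The energy has three groups of terms.

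(a) In each tile, include $(v^e-v)^2$ for every copy. For each pair of adjacent tiles $t,t+e$ of the assembly and each main node $v$, write
$$v=v(t),\quad v'=v(t+e),\quad \hat v=v^e(t),\quad \hat v'=v^{-e}(t+e),$$
and include the four edges
$$2(\hat v-v')^2+2(\hat v'-v)^2-(v-v')^2-(\hat v-\hat v')^2. \tag{2}$$
All four join different tiles. Put $\rho=\hat v-v'$ and $\rho'=\hat v'-v$. Adding $(\hat v-v)^2+(\hat v'-v')^2$ to (2) and expanding gives
$$2\rho^2+2\rho\rho'+2\rho'^2, \tag{3}$$
which is positive definite. We therefore define the *residual* of $v^e(t)$ as $v^e(t)-v(t+e)$ if tile $t+e$ is present, and as $v^e(t)-v(t)$ otherwise. The same weights serve both cases, which is what allows arbitrary shapes.

(b) In each tile, put
$$\delta_0^e=\beta_0-\beta_0^e,\qquad \delta_k^e=(\beta_k-\beta_k^e)-(\alpha_k-\alpha_k^e)\quad(1\le k\le r).$$
Include the squares of
$$\alpha_1-\beta_0,\qquad \alpha_k-\alpha_{k-1}\ \ (k\ge2),\qquad \beta_k-\alpha_k-\sum_e\delta_{k-1}^e\ \ (k\ge1).$$
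These are the residuals of the nodes $\alpha_k$ and $\beta_k$ with $k\ge1$.

(c) For each functional $\phi=\beta_k-\alpha_k$ with $1\le k\le r$, and each $\phi=\delta_k^e$ with $0\le k\le r$, add two *probes* $\phi^+$ and $\phi^-$. Include the squares of their residuals
$$\phi^+-\beta_k-\phi,\qquad \phi^--\beta_k .$$

All these terms are relative forms, so they define a signed network. Its energy is a positive definite form in the residuals, and every node except the $\beta_0(t)$ has one residual.

Let $\xi=(\beta_0(t))_t$, and suppose that all residuals vanish. By induction on $k$,
$$\beta_k-\alpha_k=L^k\xi\quad(k\ge1),\qquad \delta_k^e(t)=(L^k\xi)(t)-(L^k\xi)(t+e)\quad(k\ge0),$$
except that $\delta_k^e(t)=0$ when $t+e$ is absent. Also, $\phi^+-\phi^-=\phi$.

Let $C_{2k}$ have weight $1$ on the edge $\{\phi^+,\phi^-\}$ for $\phi=\beta_k-\alpha_k$ in every tile. Let $C_{2k+1}$ have weight $1/2$ on the corresponding edges for $\phi=\delta_k^e$. Then $C_j\succeq0$ and $\|C_j\|\le2$. When the residuals vanish,
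$$x^TC_jx=\xi^TL^j\xi,\qquad j=1,\dots,n. \tag{4}$$

*Step 2: Layout.* Let $\mu=\lceil(r+1)^{1/(d-1)}\rceil$. Regard a tile as an array $\{1,\dots,d\mu\}^d$ of *blocks*, each a cube as in Lemma 2. Choose a path of distinct points $\omega_0,\dots,\omega_r$ in the grid $\{1,\dots,\mu\}^{d-1}$.

Place the nodes with index $k$ in the block
$$\mathbf p_k=(\omega_k,\|\omega_k\|_1),$$
except that each probe $\phi^-$ goes in an adjacent block of the same tile. Consecutive blocks $\mathbf p_k$ are at distance two. No two of them lie on a common axis-parallel line.

An auxiliary edge within a tile joins blocks at distance at most two. Route it along a shortest path of blocks. An edge in (2) joins the blocks $\mathbf p_k$ of two adjacent tiles. Route it along the straight line between them.

Each axis-parallel line carries such straight routes for at most one $k$. Hence the number of nodes in a block and the number of routes meeting it are bounded in terms of $d$ alone. For a suitable $K=K(d)$ we can therefore assign ports periodically so that:

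- every auxiliary node has its own port, with $\phi^+$ facing $\phi^-$;
- every route has its own pair of facing ports at each block face that it crosses.

Apply the series extension to every edge between different blocks, using the ports of its route as the interior nodes. For an edge in (2), let the special edge be the one that crosses the boundary between the tiles. If one of the two tiles is absent, the part of the path in the other tile is a tree with positive weights. We thus have an extension on every assembly.

Attach the unused ports by a forest of unit-weight edges inside the tile, with exactly one used port in each tree. Its edges may join ports of one block, or facing ports.

Now every edge either joins two facing ports, and is a lattice edge, or joins two ports of the same block. In each block, replace the edges of the second kind by the extension from Lemma 2. The result is a periodic signed network $S$ on the lattice, with
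$$P=b(d,K)\,d\mu\le c_dn^{1/(d-1)}.$$
The $C_j$ are also supported on lattice edges, since paired probes face each other.

*Step 3: Uniform bounds.* By Definition 1, every node added in Step 2 also has a residual. The energy $x^TSx$ is a sum of positive definite forms in disjoint groups of residuals. These forms come from a finite list that does not depend on the assembly. Thus
$$c^{-1}\|\rho\|^2\le x^TSx\le c\|\rho\|^2, \tag{5}$$
where $c=c(n,d)$ and $\rho$ is the vector of residuals, with zeros at the nodes $\beta_0(t)$.

Let $J$ place $\xi$ at those nodes. Then $(I-F)x=J\xi+\rho$ for a matrix $F$. Its entries come from a fixed finite set and couple only equal or adjacent tiles, so $\|F\|$ is bounded independently of the assembly.

Order the nodes of all tiles in the levels
$$\beta_0;\ \ \beta_0^e;\ \ \alpha_1;\ \ \beta_1;\ \ \alpha_1^e,\beta_1^e;\ \ \alpha_2;\ \dots,$$
followed by the probes, the path nodes, the forest nodes and the remaining nodes of the blocks. Each residual compares its node with nodes of earlier levels. Hence $F$ is nilpotent, with index bounded in terms of $n$, and $\|(I-F)^{-1}\|\le c'(n,d)$.

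Set $W=(I-F)^{-1}J$. Then $\|x-W\xi\|\le c'\|\rho\|$, and $x=W\xi$ exactly when $\rho=0$. With (5), this gives property 1. Property 2 holds because $\|W\|\le c'$ and $\xi$ is a subvector of $W\xi$. Property 3 follows from (4). ∎

*Proof of Theorem 1.* Define the gains by
$$\mathcal M(s)=s^nI+g\,p(s)S+C(s), \tag{6}$$
where
$$p(s)=(s+4d)^{n-1},\qquad C(s)=\gamma\sum_{j=1}^n\binom nj s^{n-j}C_j .$$
They satisfy Assumptions 1–3, provided that $g>0$ is independent of the assembly. Below, $c$ denotes a sufficiently large constant depending only on $n,d,\gamma$.

Fix $s\ne0$ with $\operatorname{Re}s\ge-\lambda_2/2$. Every eigenvalue $\lambda$ of $L$ satisfies
$$|s+\lambda|\ge|s|,\qquad |s+\lambda|\ge\lambda/2. \tag{7}$$
Since $\operatorname{Re}s\ge-2d$, we also have $|s+4d|\ge\max(|s|,1)$. Thus $|s|^{n-j}\le|p(s)|$ for $1\le j\le n$.

Let $\Lambda=|sI+L|^{-n/2}$. This is the real symmetric matrix with the eigenvectors of $L$ and the eigenvalues $|s+\lambda|^{-n/2}$. Using $C_j^2\preceq\gamma C_j$, property 3 and (7), we get
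$$\|C_jW\Lambda\|^2\le\gamma\max_\lambda\frac{\lambda^j}{|s+\lambda|^n}\le\gamma\,2^j|s|^{j-n}.$$
Consequently,
$$\|C(s)W\Lambda\|\le c\,|p(s)|^{1/2},\qquad \|C(s)\|\le c\,|p(s)|. \tag{8}$$

Let the columns of $V$ be a real orthonormal basis of $(\ker S)^\perp$. The matrix $[W\Lambda\ \ V]$ is invertible. Since $SW=0$ and $V^TW=0$,
$$[W\Lambda\ \ V]^T\mathcal M(s)[W\Lambda\ \ V]=\begin{bmatrix}X&Y^T\\Y&Z\end{bmatrix},\qquad Y=V^TC(s)W\Lambda .$$

By property 3 and the binomial theorem,
$$X=\gamma\,\Lambda(sI+L)^n\Lambda-s^n\Lambda(\gamma I-W^TW)\Lambda .$$
The first term is $\gamma$ times a unitary matrix. By property 2 and (7), the second has norm at most $\gamma-1$. Hence $\|X^{-1}\|\le1$.

The rational function $s^n/p(s)-s$ is proper, with its only pole at $-4d$. Therefore $\operatorname{Re}(s^n/p(s))\ge-c$ whenever $\operatorname{Re}s\ge-2d$. By property 1 and (8), the Hermitian part of $Z/p(s)$ is at least $(g/\gamma-2c)I$. For $g\ge4\gamma c$ we obtain
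$$\|Z^{-1}\|\le\frac{2\gamma}{g|p(s)|},\qquad \|Y^TZ^{-1}Y\|\le\frac{2\gamma c^2}{g}.$$

Choose $g>\max(4\gamma c,2\gamma c^2)$, which is independent of the assembly. Then the Schur complement $X-Y^TZ^{-1}Y$ is invertible, and so is $\mathcal M(s)$.

It remains to consider $s=0$. The matrix $\mathcal M(0)=gp(0)S+\gamma C_n$ is a sum of positive semidefinite matrices. Its kernel is $\{W\xi:L^n\xi=0\}$, which is one-dimensional and therefore spanned by $\mathbf 1$.

All $A_k$ are symmetric and annihilate $\mathbf 1$. The dynamics thus split into $\bar x^{(n)}=0$ and a system on $\mathbf 1^\perp$. On $\mathbf 1^\perp$, we have shown that $\mathcal M(s)$ is invertible throughout $\operatorname{Re}s\ge-\lambda_2/2$. ∎

**Remark 1.** Theorem 1 does not contradict [1], since the $A_k$ are not multiples of one Laplacian. All of them are positive semidefinite, although some edge weights are negative.

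### C. Necessary features of the design

We next show that the tile cannot be much smaller, and that its negative weights and exact tuning cannot be avoided.

**Theorem 4.** *Let $d\ge1$ and let Assumptions 1 and 2 hold. Suppose that $\mathbb Z_{MP}^d$ reaches consensus for infinitely many $M$. Then*
$$n\le2P^{d-1}.$$
*If also Assumption 3 holds and $n\ge3$, then some position gain $a_{ij}^0$ is negative. Moreover, the position gains then lie in a proper algebraic subset of the symmetric $P$-periodic patterns, which depends only on $d$ and $P$.*

*Proof.* Consider lattice functions that are multiplied by $z\ne0$ under a shift by $P$ in the first direction, and are $P$-periodic in the others. On these functions, $\mathcal M(s)$ acts as a $P^d\times P^d$ matrix $\mathcal M(s,z)$. Its determinant $D(s,z)$ is a monic polynomial in $s$ and a Laurent polynomial in $z$.

Let $\mathbf j=\sqrt{-1}$. A root of $D(\cdot,e^{\pm2\pi\mathbf j/M})$ with $\operatorname{Re}s\ge0$ gives a solution on $\mathbb Z_{MP}^d$ that does not approach consensus. In particular, $D(0,z)$ is not identically zero. Let $l$ be the order of its zero at $z=1$. We claim that
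$$l\ge n. \tag{9}$$

Since $\mathcal M(s,1)\mathbf 1=s^n\mathbf 1$, zero is a root of $D(\cdot,1)$ of some multiplicity $m\ge n$. By Puiseux's theorem, the $m$ roots of $D(\cdot,e^{\mathbf j\theta})$ that tend to zero are convergent series in a fractional power of $\theta$. Their product has exact order $\theta^l$. If $l<n$, one of them therefore has the form
$$s=\sigma\theta^\kappa(1+o(1)),\qquad \sigma\ne0,\quad 0<\kappa<1 .$$

Continue this root around the origin to $\theta=\vartheta e^{\mathbf j\pi k}$, where $\vartheta>0$ and $k$ is an integer. The angles of the numbers $\sigma e^{\mathbf j\pi\kappa k}$ advance in steps smaller than $\pi$. One of these numbers thus has positive real part. For every small $\vartheta$ there is then an unstable root at $\theta=\vartheta$ or at $\theta=-\vartheta$. Taking $\vartheta=2\pi/M$ rules out consensus for all large $M$, which proves (9).

The variable $z$ occurs only in the $P^{d-1}$ rows belonging to one face of the tile, and only to the first power. The same holds for $z^{-1}$. Hence $z^{P^{d-1}}D(0,z)$ is a nonzero polynomial of degree at most $2P^{d-1}$, and $n\le l\le2P^{d-1}$.

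Now let the position gains be symmetric and nonnegative. Fix $M\ge3$ for which consensus is reached. The edges with $a_{ij}^0>0$ connect the torus, since otherwise there is a nonconstant equilibrium. Thus zero is a simple eigenvalue of $\mathcal M(0,1)$.

Each node $i$ is joined by such edges to its shift by $P$ in the first direction. This path lifts to a path in $\mathbb Z^d$ from $i$ to $i+P\nu$, where $\nu_1\equiv1\pmod M$ and so $\nu_1\ne0$. The Cauchy–Schwarz inequality along the path gives
$$x^*\mathcal M(0,e^{\mathbf j\theta})x\ge c_i\,|e^{\mathbf j\nu_1\theta}-1|^2|x_i|^2,\qquad c_i>0 .$$
Summing over the nodes of a tile shows that, for small $\theta$, the least eigenvalue is at least a positive multiple of $\theta^2$. The other eigenvalues stay away from zero. Hence $l\le2$, and (9) gives $n\le2$.

Finally, for $n\ge3$, (9) requires $D(0,z)$ and its first two derivatives to vanish at $z=1$. These are polynomial equations in the position gains. By the preceding argument, unit gains do not satisfy them. ∎

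For fixed $d\ge2$, Theorems 1 and 4 show that the least period of an admissible pattern is $\Theta(n^{1/(d-1)})$. The smallest cubic tile thus has $\Theta(n^{d/(d-1)})$ agents, whether or not symmetry is required. If $d=1$, or if all agents use the same gains ($P=1$), the limit is order two, as in [1].

## IV. Examples

The stability argument uses only positive semidefiniteness and properties 1–3 of Lemma 3. We illustrate this with two networks that are not periodic.

### A. Growth through node addition

Consider a subgraph of the lattice that consists of an assembly and further agents, each within graph distance $dP$ of it. Examples are boxes and toric lattices of every side length at least $P$, and assemblies with partly built tiles along their boundary.

Tie each additional agent to one neighbor closer to the assembly, with unit weight in $S$. Give its other edges weight zero. This attaches trees of bounded depth and degree, so Step 3 of Lemma 3 applies with a larger $\gamma(n,d)$. If (6) is designed for this $\gamma$, one finite set of gains yields consensus in all these networks.

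### B. Agents of unequal inertia

Let $m_ix_i^{(n)}=u_i$, where the $m_i$ are arbitrary unknown numbers in a known interval $[1,\bar m]$. Put $R=\operatorname{diag}(\sqrt{m_i})$. In the coordinates $Rx$, the matrices of Lemma 3 become
$$R^{-1}SR^{-1},\qquad R^{-1}C_jR^{-1},\qquad RW .$$
They satisfy properties 1–3 with $\gamma\bar m$ in place of $\gamma$.

Design (6) for this constant. The proof of Theorem 1 then applies with $R\mathbf 1$ in place of $\mathbf 1$. Every assembly converges to its inertia-weighted average trajectory, with the same bound on the rate.

## V. Conclusions

In lattices of dimension at least two, locality does not limit the order of consensus. Fixed, symmetric, nearest-neighbor gains stabilize every assembly of a suitable tile, and the least side of such a tile grows as $n^{1/(d-1)}$. In one dimension, the limit of order two holds for every periodic pattern of nearest-neighbor gains.

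Theorem 1 is an existence result. We have not optimized $c_d$ or the size of the gains, and we make no claim about transients. The design can be made to tolerate any bounded mismatch in the agents' inertias. However, Theorem 4 shows that for $n\ge3$, a generic symmetric periodic error in the position gains destroys consensus in sufficiently large toric lattices. It remains open how large a network a given gain tolerance permits, and whether the bound $n\le2P^{d-1}$ is attained exactly for $d\ge2$.

## References

[1] E. Tegling, B. Bamieh and H. Sandberg, "Localized high-order consensus destabilizes large-scale networks," *American Control Conference*, 2019. arXiv:1907.02465.

[2] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023. arXiv:2203.11708.

[3] W. Ren, K. L. Moore and Y. Chen, "High-order and model reference consensus algorithms in cooperative control of multivehicle systems," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

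[4] S. K. Yadlapalli, S. Darbha and K. R. Rajagopal, "Information flow and its relation to stability of the motion of vehicles in a rigid formation," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[5] E. Tegling, R. H. Middleton and M. M. Seron, "Scalability and fragility in bounded-degree consensus networks," 2019. arXiv:1907.02717.

[6] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *IEEE Conference on Decision and Control*, 2023.

[7] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," 2025. arXiv:2504.07226.

[8] Z. Liu, A. Saberi and A. A. Stoorvogel, "Scale-free noncollaborative linear protocol design for a class of homogeneous multi-agent systems," *IEEE Trans. Autom. Control*, 2024. arXiv:2306.01582.

[9] P. E. Baldivieso and J. J. P. Veerman, "Stability conditions for coupled autonomous vehicles formations," 2019. arXiv:1902.06873.

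[10] R. Lyons and J. J. P. Veerman, "Linear nearest neighbor flocks with all distinct agents," 2021. arXiv:2102.09020.

[11] G. W. Milton and P. Seppecher, "Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency," *Proc. R. Soc. A*, vol. 464, 2008.

[12] J.-J. Alibert, P. Seppecher and F. dell'Isola, "Truss modular beams with deformation energy depending on higher displacement gradients," *Math. Mech. Solids*, vol. 8, 2003.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983, Chapter XII.
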